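\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\bt}{\bar{\mathsf{t}}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}
\title{Path expansion and the estimation of sparse random matrices\\ at half the Ramanujan bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the expectation of a sparse random matrix can be reconstructed from one sample. Massouli\'e~\cite{M14} showed that counting self-avoiding paths repairs spectral methods for the two-community block model, down to the detection threshold. He asked how widely such {\em path expansion} applies.

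We extend it to sums of independent random $n\times n$ matrices. Let $M$ be the mean of the sum and $\sigma^2$ a known bound on its matrix variance. We assume that the noise is spread over many directions, that $M$ is {\em thin} (a relaxation of low rank), and that no summand stands out. The summands may have norm up to $\sigma$ times a power of $\log n$. From the summands we compute in polynomial time an estimate $\hat M$ such that $\|\hat M-M\|\le(1+\epsilon)\sigma$ in operator norm with high probability. There is no logarithmic factor, and the constant $1$ is optimal for this class. When $\|M\|=O(\sigma)$ we also locate all eigenvalues of $M$ of modulus above $(1+\epsilon)\sigma$, and find subspaces correlated with their eigenspaces.

In particular, take any random graph with independent edges, expected degrees at most $\alpha\ge1$, and edge probabilities at most $\exp(-(\log\log n)^3)$. Its matrix of edge probabilities, whatever its rank, can be estimated to within $(1+\epsilon)\sqrt\alpha$. This is half the Ramanujan-type bound $2\sqrt\alpha$ that the adjacency matrix obeys at large degrees, and it holds at bounded degrees too. The proof uses neither the trace method nor an approximation by trees.
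\end{abstract}

\section{Introduction}
\subsection{Background}
Spectral methods for community detection, matrix completion and principal component analysis rely on an observed matrix $Z$ being close in operator norm to its expectation $M$. The natural unit of error is $\sigma=\|\EE(Z-M)^2\|^{1/2}$, the root mean square of $|(Z-M)x|$ for the worst {\em fixed} unit vector $x$. For a graph with small edge probabilities and expected degrees $\alpha$, it is about $\sqrt\alpha$. When $\alpha$ is bounded, nodes of high degree make $\|Z-M\|$ much larger than this.

In the block model with two communities, $M$ has two significant eigenvalues $\alpha$ and $\beta$. Decelle et al.~\cite{DKMZ} predicted that the communities are detectable exactly when $|\beta|>\sqrt\alpha$, the Kesten--Stigum threshold. Mossel, Neeman and Sly~\cite{MNS15} proved impossibility below it. Detection above it was achieved by Massouli\'e~\cite{M14} and independently in~\cite{MNS18}. The method of~\cite{M14} replaces $Z$ by a matrix that counts self-avoiding paths, and proves a weak Ramanujan property for that matrix. The paper ends by asking which other spectral methods can be repaired in this way. Three lines of work bear on the question.

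The first treats further models by counting paths. It covers general block models~\cite{BLM,AS,HS}, symmetric block models with many communities~\cite{CMSW}, matrix completion~\cite{BCN} and rank-one signals in heavy-tailed noise~\cite{DHS}; see~\cite{DM} for the related Bethe Hessian. The result closest to ours is by Stephan and Massouli\'e~\cite{SM}. For independent bounded entries, they recover the eigenvalues of $M$ that exceed both the Kesten--Stigum threshold and the bound on the entries. They require the mean and variance matrices to have rank $n^{o(1)}$, and the eigenvectors of the mean to be delocalized.

The second seeks bounds in operator norm. Trimming high degrees gives an error $C\sqrt{d}$, where $d/n$ is the largest edge probability and $C$ is an unspecified constant~\cite{FO,KMO,LLV}. For $\alpha\gg\log n$, and under mild conditions, the adjacency matrix itself has error at most $(2+o(1))\sqrt\alpha$~\cite{BBK}. This is the analogue of the Ramanujan bound. For a signal of fixed rank in a square matrix of white Gaussian noise, shrinking the singular values reduces the error from $2\sigma$ to $\sigma$~\cite{GD}.

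The third concerns general sums of independent random matrices. Minsker's estimator~\cite{Min} has error $O(\sigma\sqrt{\log n})$ under second moment assumptions alone. The theory of intrinsic freeness~\cite{BBvH,BvH} gives $(2+o(1))\sigma$ when the noise is spread over many directions, and determines the outliers of the spectrum~\cite{BCSvH}. These bounds need summands of norm $o(\sigma/\log^2 n)$. In a graph of bounded degree a single edge has norm comparable to $\sigma$, and the conclusions are false.

We obtain the error $\sigma$ in the framework of the third line, while allowing summands larger than $\sigma$ and means of high rank.

\subsection{Main results}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. We observe independent random real symmetric $n\times n$ matrices $Z_1,\ldots,Z_m$, and set
$$
M=\sum_i\EE Z_i,\qquad Y_i=Z_i-\EE Z_i,\qquad Y=\sum_i Y_i,\qquad \eta(A)=\EE[YAY].
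$$
Here $\eta$ is a deterministic linear map, which we may also evaluate at random matrices. Fix a constant $q\ge2$ with $m\le n^q$, and a sequence $\delta=\delta_n$ such that
\begin{equation}\label{delta}
\log(1/\delta)/(\log\log n)^2\to\infty.
\end{equation}
For instance $\delta$ may be any negative power of $n$. We assume the following for some $\sigma>0$ and all $i$.
\begin{itemize}
\item[(A1)] {\em Scale:} $\|\eta(I)\|\le\sigma^2$, and $\|Y_i\|\le\sigma\log^q n$ almost surely.
\item[(A2)] {\em The noise is spread out:} $\EE(\mathrm{tr}\,AY)^2\le\delta^2\sigma^2\|A\|_F^2$ for all matrices $A$.
\item[(A3)] {\em The mean is thin:} $\|\eta(M^2)\|\le\delta^2\sigma^4$.
\item[(A4)] {\em No summand stands out:} $\|\sum_j(\EE Z_j)^2\|\le\delta^2\sigma^2$ and $\|\EE Y_i^2\|\le\delta^2\sigma^2$; almost surely, $\|Y_iM\|\le\delta\sigma^2$ and $\|\eta(Y_i^2)\|\le\delta^2\sigma^4$.
\end{itemize}
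Condition (A2) bounds the parameter that governs intrinsic freeness in~\cite{BBvH}. It implies (A3), with $\sqrt\delta$ in place of $\delta$, whenever $\|M\|_F^2\le\sigma^2/\delta$; see~(\ref{frob}). But (A3) also holds for many matrices of full rank. The entries of one summand may be dependent.

Below, ``with high probability'' means with probability tending to $1$ as $n\to\infty$. Our algorithms are randomized. They use $O(m)+n^{o(1)}$ sums, products and spectral decompositions of $n\times n$ matrices, which we treat as exact.

\begin{theorem}\label{main}
Assume (A1)--(A4) and fix $\epsilon>0$. There is a polynomial time algorithm which, given $\sigma$ and $Z_1,\ldots,Z_m$, returns a matrix $\hat M$ such that with high probability
$$
\|\hat M-M\|\le(1+\epsilon)\sigma.
$$
\end{theorem}

Thus $M$ can be estimated on all unit vectors at once as accurately as the plain sum estimates it on the worst fixed one.

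The second result gives the detection threshold. For an interval $\mathcal I$, let $V_{\mathcal I}$ be the span of the eigenvectors of $M$ with eigenvalue in $\mathcal I$. Suppose that for a constant $\kappa\ge1$, a number $\vartheta\in[\sigma/\kappa,\sigma]$ and a matrix $H$,
\begin{equation}\label{weight}
\|M\|\le\kappa\sigma,\qquad I\preceq H\preceq\kappa I,\qquad \eta(H)\preceq\vartheta^2H.
\end{equation}
The last two conditions always hold with $H=I$ and $\vartheta=\sigma$. If $\eta$ has a well conditioned positive definite eigenvector, then $\vartheta^2$ can be taken to be the spectral radius of $\eta$. This is the general form of the Kesten--Stigum threshold.

\begin{theorem}\label{spec}
Assume (A1)--(A4) and~(\ref{weight}), and fix $\epsilon>0$. There is a constant $c=c(\epsilon,\kappa)>0$ and a polynomial time algorithm, given $\sigma$, $\vartheta$, $\kappa$ and the $Z_i$ but not $H$, for which the following holds with high probability. For every interval $\mathcal I$ at distance at least $(1+\epsilon)\vartheta$ from $0$, it returns a subspace $\hat V_{\mathcal I}$ such that:

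(i) every unit vector of $V_{\mathcal I}$ has a projection of norm at least $c$ on $\hat V_{\mathcal I}$;

(ii) every unit vector of $\hat V_{\mathcal I}$ has a projection of norm at least $c$ on $V_{\mathcal I^+}$, where $\mathcal I^+$ is the $\epsilon\vartheta$-neighborhood of $\mathcal I$.
\end{theorem}

In particular $\dim V_{\mathcal I}\le\dim\hat V_{\mathcal I}\le\dim V_{\mathcal I^+}$. Applied to half-lines, this locates all eigenvalues beyond the threshold, with their multiplicities, to within $O(\epsilon\vartheta)$. No spectral gap is needed, and the number of such eigenvalues may grow with $n$.

For independent entries the assumptions become simple, and no bound on the entries is needed.

\begin{corollary}\label{entries}
Fix $\epsilon>0$ and let $\delta$ satisfy~(\ref{delta}).

(i) Let $Z$ be symmetric, with independent entries on and above the diagonal. Suppose that for a known $\sigma$ and all $i,j$,
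$$
\sum_k\EE Z_{ik}^2\le\sigma^2,\qquad \EE Z_{ij}^2\le\delta^2\sigma^2,\qquad \sum_k(\EE Z_{ik})^2\le\delta^2\sigma^2.
$$
Then a polynomial time estimator satisfies $\|\hat M-\EE Z\|\le(1+\epsilon)\sigma$ with high probability.

(ii) Let a graph have independent edges with probabilities $P_{ij}\le\delta$, and expected degrees at most a known $\alpha=\alpha_n\ge1$. Then a polynomial time estimator satisfies $\|\hat P-P\|\le(1+\epsilon)\sqrt\alpha$ with high probability.

(iii) In (ii), if $\alpha$ is constant then Theorem~\ref{spec} applies to $M=P$ with $\vartheta=\sqrt\alpha$. It applies with $\vartheta=\sqrt\rho$, for a constant $\rho\in(0,\alpha]$, if $Px\le\rho x$ entrywise for a positive vector $x$ whose entries have bounded ratios.
\end{corollary}

For the block model with $\sqrt\alpha<|\beta|<\alpha$, part (iii) yields a vector correlated with the communities, as in~\cite{M14}. The threshold $\sqrt\alpha$ cannot be lowered for any $\alpha>1$, because below it the block model is contiguous to the Erd\H{o}s--R\'enyi graph~\cite{MNS15}.

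Here is an example with dependent entries. Let $x_1,\ldots,x_m$ be i.i.d.\ in $\RR^n$, with $n/m\to\gamma\in(0,\infty)$ and $\EE x_1x_1^\top=I+M$, where $M\succeq0$ and $\|M\|_F=O(1)$. Suppose that for some $c>0$ we have $\mathrm{Var}(x_1^\top Ax_1)\le n^{1-c}\|A\|_F^2$ for all $A$, and that almost surely $|x_1|^2\le(1+o(1))n$ and $|Mx_1|\le n^{1/2-c}$. Then Theorem~\ref{spec} applies with any fixed $\vartheta>\sqrt\gamma$ (Appendix~\ref{app:cor}). So the Gaussian threshold of~\cite{BBP} is reached without independence of the coordinates.

Finally, the constant in Theorem~\ref{main} is optimal, and the edge probabilities must be restricted.

\begin{proposition}\label{lower}
Consider any estimator of $P$ from the graph, efficient or not.

(i) For every $\epsilon\in(0,1)$ and every large enough constant $\alpha$, there are matrices $P$ with row sums at most $\alpha$ and entries $O(1/n)$ for which $\|\hat P-P\|\ge(1-\epsilon)\sqrt\alpha$ with high probability.

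(ii) For every constant $\alpha>0$, there are matrices $P$ with row sums at most $\alpha$ and entries $O(1/\log n)$ for which $\|\hat P-P\|\ge\alpha/2$ with high probability.
\end{proposition}

\subsection{Paper organization}
Section~\ref{sec:structure} describes the algorithm and derives both theorems from four intermediate results. Section~\ref{sec:expansion} shows that distinct paths act in nearly orthogonal ways, and expands the path matrix. Section~\ref{sec:subspace} studies the leading eigenspace of that matrix. We discuss open points in Section~\ref{sec:conclusions}. The remaining proofs are in the Appendix.

\section{Proof structure}\label{sec:structure}
We do not prove a Ramanujan property for the path matrix, and we allow it to have spurious large eigenvalues. We show only that its leading eigenspace captures $M$ and is very thin. On so thin a subspace, a vanishing fraction of the data, held out for the purpose, determines $M$ almost exactly.

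Normalize $\sigma=1$, take $\epsilon\le1$ and put $L=\lceil\log^qn\rceil$. For Theorem~\ref{main} we set $H=I$ and $\vartheta=\kappa=1$, without assuming a bound on $\|M\|$. Call a quantity {\em moderate} if it is at most $\exp(O((\log\log n)^2))$, and {\em negligible} if it is at most $\exp(-\omega((\log\log n)^2))$. For matrices and vectors these words refer to the norm, and $\negl$ stands for a negligible term. All such bounds will be uniform in the indices involved. Note that $\delta$ is negligible, that $L^{O(\log\log n)}$ is moderate, and that a moderate multiple of a negligible quantity is negligible.

Give each index $i$ an independent uniform color $\chi(i)\in\{1,\ldots,L\}$, and let
$$
S_k=L\sum_{\chi(i)=k}Z_i=M+X_k+D_k,\qquad X_k=L\sum_{\chi(i)=k}Y_i.
$$
The term $D_k$ depends only on the colors and will be shown to be negligible. Given the colors, the $X_k$ are independent and centered. Random colors were used to count paths in~\cite{AYZ}. Hopkins and Steurer~\cite{HS} brought them to community detection, and also used held-out edges to choose among candidate solutions.

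For a fixed matrix $F$ with $n$ rows, define its {\em thickness} $\st(F)$ by
\begin{equation}\label{thick}
\sv(F)=\|\eta(FF^\top)\|^{1/2},\qquad \sr(F)=\Big(\sum_i\EE\|Y_iF\|^L\Big)^{1/L},\qquad \st(F)=\sv(F)+\sr(F).
\end{equation}
These are deterministic seminorms, which we shall also evaluate at random matrices. Multiplying $F$ on the right by $A$ multiplies each of them by at most $\|A\|$. Since $m^{1/L}\le2$ for large $n$, we have $\sv(F)\le\|F\|$, $\st(F)\le3L\|F\|$ and $\st(M)\le3\delta$.

The first step removes very large eigenvalues.

\begin{lemma}\label{center}
From the first $h=\lceil(\log\log n)^3\rceil$ colors one can compute a symmetric matrix $M_0$ such that, with high probability, $N=M-M_0$ satisfies $\|N\|\le L^7$ and has negligible thickness.
\end{lemma}

For Theorem~\ref{spec} we take $M_0=0$ and $N=M$ instead, and the same conclusions hold.

Fix a constant integer $r\ge1$, to be chosen below, and hold out the last $r$ colors. Set
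$$
J=40r,\qquad \ell=\lceil(J+1)\log L/\log(1+\epsilon)\rceil=O(\log\log n).
$$
A {\em word} is a sequence of at most $\ell$ distinct colors among the remaining $K=L-h-r$. Our path matrix is the average over all words $w$ of length $\ell$,
\begin{equation}\label{B}
B^{(\ell)}=\operatorname*{avg}_{w}\ (S_{w_1}-M_0)\cdots(S_{w_\ell}-M_0).
\end{equation}
It is symmetric, and has $n^{o(1)}$ terms. For a graph and $M_0=0$ it counts, up to scaling, the paths whose edges have distinct colors among these $K$. Let $Q$ be the orthogonal projection on the eigenvectors of $B^{(\ell)}$ whose eigenvalue exceeds $L^J\vartheta^\ell$ in modulus, and let $Q^\perp=I-Q$. The central result is the following.

\begin{theorem}\label{subspace}
With high probability:

(i) $\sv(Q)\le2\sqrt\kappa\,L^{-J}$.

(ii) If $H=I$ and $\vartheta=1$, then $\|Q^\perp N\|\le1+2\epsilon$.

(iii) For every $z$ in the span of the eigenvectors of $N$ with eigenvalue of modulus at least $(1+\epsilon)\vartheta$, we have $|Qz|\ge c_0|z|$, where $c_0=\epsilon/(4\sqrt\kappa)$.
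\end{theorem}

Part (i) is what makes the held-out colors sufficient.

\begin{proposition}\label{holdout}
From $Q$, $M_0$ and the last $r$ colors one can compute symmetric matrices $T_1,\ldots,T_r$ such that, with high probability, $\|T_j-QN^jQ\|\le L^{-J/3}$ for all $j\le r$.
\end{proposition}

Using $QNQ$ as the estimate of $N$ could lose a constant factor. We avoid this by a classical completion formula that goes back to Krein; see~\cite{DKW}.

\begin{lemma}\label{krein}
If $\|Q^\perp N\|<s$, then $\Phi=\sum_{j\ge0}s^{-2j}QN(Q^\perp N)^{2j}Q$ satisfies $\|N-\Phi\|\le s$.
\end{lemma}
\begin{proof}
Write $N=\left(\begin{smallmatrix}A&R\\R^\top&D\end{smallmatrix}\right)$ along the ranges of $Q$ and $Q^\perp$. The hypothesis says that $R^\top R\prec s^2-D^2$. The only non-zero block of $\Phi$ is $A+RD(s^2-D^2)^{-1}R^\top$. The lower right block $s\mp D$ of $s\mp(N-\Phi)$ is positive definite, and its Schur complement is
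$$
s\pm RD(s^2-D^2)^{-1}R^\top-R(s\mp D)^{-1}R^\top=s\big(I-R(s^2-D^2)^{-1}R^\top\big)\succeq0.
$$
Hence $s\mp(N-\Phi)\succeq0$ for both signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Lemma~\ref{krein} with $s=1+3\epsilon$. By Theorem~\ref{subspace}(ii), the term of index $j\ge1$ in $\Phi$ has norm at most $s^{-2j}(1+2\epsilon)^{2j+1}$. So there is $j_1=j_1(\epsilon)$ such that the terms with $j>j_1$ contribute at most $\epsilon$. Take $r=2j_1+1$.

Substituting $Q^\perp=I-Q$ expresses the other terms through products of matrices $QN^jQ$ whose exponents sum to at most $r$. Replace each $QN^jQ$ by $T_j$ and call the result $\hat\Phi$. The replacement costs $O(L^{7r-J/3})=o(1)$. Thus $\hat M=M_0+\hat\Phi$ has error at most $1+4\epsilon+o(1)$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spec}]
Let $f:\RR\to[0,1]$ be $\kappa/\epsilon$-Lipschitz, equal to $1$ on $\mathcal I$ and to $0$ outside $\mathcal I^+$. By compactness and the Weierstrass theorem, there is $r=r(\epsilon,\kappa)$ such that every such $f$ is within $c_0^4/8$ on $[-\kappa,\kappa]$ of a polynomial of degree at most $r$, with uniformly bounded coefficients. Proposition~\ref{holdout} then gives a symmetric $T$ with $\|T-Qf(M)Q\|\le c_0^4/4$. We may replace $T$ by $QTQ$. Let $\hat V_{\mathcal I}$ be the span of the eigenvectors of $T$ with eigenvalue above $c_0^4/2$.

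If $z\in V_{\mathcal I}$ is a unit vector, then $f(M)\succeq zz^\top$. By Theorem~\ref{subspace}(iii),
$$
z^\top Tz\ge|Qz|^4-c_0^4/4\ge3c_0^4/4.
$$
As $\|T\|\le2$, the projection of $z$ on $\hat V_{\mathcal I}$ has squared norm at least $c_0^4/8$. If $x\in\hat V_{\mathcal I}$ is a unit vector, then $Qx=x$, so $x^\top f(M)x\ge c_0^4/4$. Its projection on $V_{\mathcal I^+}$ has at least this squared norm. Both claims hold with $c=c_0^2/3$.
\end{proof}

\section{Matrix expansion and orthogonality bounds}\label{sec:expansion}
\subsection{Preliminaries}
Our only probabilistic tool is the matrix Rosenthal inequality. Let $W_i$ be independent centered random matrices with at most $n^5$ rows and columns. For large $n$ and an absolute constant $C$,
\begin{equation}\label{ros}
\Big(\EE\Big\|\sum_iW_i\Big\|^L\Big)^{\frac1L}\le CL\Big[\Big\|\sum_i\EE W_iW_i^\top\Big\|^{\frac12}+\Big\|\sum_i\EE W_i^\top W_i\Big\|^{\frac12}+\Big(\sum_i\EE\|W_i\|^L\Big)^{\frac1L}\Big].
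\end{equation}
This follows from~\cite[Theorem A.1]{CGT} by symmetrization and self-adjoint dilation, because $L\gg\log n$. By Markov's inequality, the norm of the sum exceeds $e$ times this bound with probability at most $e^{-L}$. We use such bounds a moderate number of times, so with high probability they all hold.

Let $\eta_k(A)=\EE[X_kAX_k\mid\chi]$. We have
$$
D_k=\sum_i(L\II_{\chi(i)=k}-1)\,\EE Z_i,\qquad \eta_k(H)-L\eta(H)=L\sum_i(L\II_{\chi(i)=k}-1)\,\EE Y_iHY_i.
$$
By (A4), $\sum_i(\EE Z_i)^2\preceq\delta^2I$ and $\sum_i(\EE Y_iHY_i)^2\preceq\kappa\delta^2\eta(H)\preceq\kappa^2\delta^2I$. So~(\ref{ros}) shows that with high probability, for all $k$,
\begin{equation}\label{colors}
D_k=\negl,\qquad \eta_k(H)\preceq(L+1)\vartheta^2H.
\end{equation}
From now on we fix colors satisfying~(\ref{colors}).

A {\em frame} is a matrix whose columns lie in $\RR^n\otimes\RR^d$ for some $d$, with at most $n^3$ rows and columns. An $n\times n$ matrix $A$ acts on it as $A\otimes I_d$. With this convention $\eta$, $\eta_k$ and the seminorms~(\ref{thick}) extend to frames. Put $\bt(F)=\st(F)+\delta\|F\|$. A frame is {\em thin} if it has moderate norm and negligible thickness.

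Frames allow us to treat $\eta$ itself like the matrix $N$. Diagonalize the covariance of $Y$, writing $Y=\sum_{j\le d}\xi_jC_j$ with $d\le n^2$. Here the $\xi_j$ are orthonormal random variables, and the $C_j$ are symmetric matrices, orthogonal for the Frobenius product. By (A2), $\|C_j\|_F\le\delta$. Let $\CC$ be the frame $x\mapsto\sum_jC_jx\otimes e_j$. Then
$$
\eta(A)=\CC^\top A\,\CC,\qquad \|\CC\|\le1,\qquad \sv(F)=\|(C_1F,\ldots,C_dF)\|.
$$
The covariance of $X_k$ is dominated by $L^2$ times that of $Y$. So $X_k$ is a combination of the $C_j$, whose coefficients have a covariance matrix $\Sigma_k\preceq L^2I_d$. With $\CC_k=(I\otimes\Sigma_k^{1/2})\CC$ we get
\begin{equation}\label{kraus}
\eta_k(A)=\CC_k^\top A\,\CC_k.
\end{equation}
The next lemma is a variant of the bound on crossings in~\cite{BBvH}.

\begin{lemma}\label{flip}
For every $n\times n$ matrix $A$, the block matrix whose $(i,j)$ block is $C_jAC_i$ has norm at most $\delta^2\|A\|$. Consequently $\sv(A\CC_k)\le L\delta^2\|A\|$, and the frames $\CC$ and $\CC_k$ are thin.
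\end{lemma}
\begin{proof}
Take vectors with $\sum_i|x_i|^2=\sum_j|y_j|^2=1$. For $s,t\le n$ put $F_s=\sum_ix_i(s)C_i$ and $G_t=\sum_jy_j(t)C_j$. By orthogonality, $\sum_s\|F_s\|_F^2$ and $\sum_t\|G_t\|_F^2$ are at most $\delta^2$. The Cauchy--Schwarz inequality gives
$$
\sum_{i,j}x_i^\top C_jAC_iy_j=\sum_{s,t}e_s^\top G_tAF_se_t\le\|A\|\sum_{s,t}|G_te_s|\,|F_se_t|\le\delta^2\|A\|.
$$
The norm of this block matrix is exactly $\sv(A\CC)$. Moreover $\|Y_i\CC\|^2=\|\eta(Y_i^2)\|\le\delta^2$, so $\sr(\CC)\le2\delta$. Passing to $\CC_k$ costs at most a factor $L$, since $I\otimes\Sigma_k^{1/2}$ commutes with the action of $n\times n$ matrices.
\end{proof}

The following lemma describes the effect of one color. It is derived from~(\ref{ros}) in Appendix~\ref{app:one}.

\begin{lemma}\label{one}
Let $X=X_k$. Let the frames $F,G$ and the $n\times n$ matrix $A$ be independent of $X$. With probability at least $1-6e^{-L}$:
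\begin{itemize}
\item[(a)] $\|X\|\le L^6$;
\item[(b)] $\|F^\top XG\|\le L^6(\st(F)\|G\|+\|F\|\sv(G))$;
\item[(c)] $\sv(XF)\le L^6(\sv(F)+\delta\|F\|)$;
\item[(d)] $\sv(AXF)\le L^6\|A\|\,\bt(F)$;
\item[(e)] $\st(XF)\le L^6\,\bt(F)$;
\item[(f)] $\|F^\top(XAX-\eta_k(A))G\|\le L^6\|A\|(\bt(F)\|G\|+\|F\|\bt(G))$.
\end{itemize}
\end{lemma}

\subsection{Orthogonality of paths}
Condition on the summands of the first $h$ colors, so that $N$ is a fixed thin frame. For a word $w$ of length $s$ write $X_w=X_{w_1}\cdots X_{w_s}$, with $X_\emptyset=I$. Each letter multiplies the norm and $\bt$ by at most $2L^6$, by (a) and (e). Hence $X_wF$ is thin for every word $w$ and every $F$ among $N$, $\CC$ and the $\CC_k$. We now show that on these frames the $X_k$ behave like the creation operators on a free Fock space, a picture familiar from intrinsic freeness~\cite{BBvH,BKNPW}.

\begin{proposition}\label{orth}
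With high probability the following matrices are negligible, for $F\in\{N,\CC\}$ and all words $u,w$:

(i) $F^\top X_wF$, if $w$ is not empty;

(ii) $F^\top X_u^\top HX_wF$, if $u$ and $w$ are not empty and $u_1\ne w_1$;

(iii) $F^\top X_u^\top(X_kHX_k-\eta_k(H))X_wF$, if $k$ is one of the $K$ colors and occurs in neither word.
\end{proposition}
\begin{proof}
Claim (i) is (b) for the color $w_1$, and claim (iii) is (f).

For (ii) we begin with disjoint words. Let $G$ be $F$ or one of the $\CC_k$. Let $u,w$ have no common letter, with $w\ne\emptyset$, and suppose that $u\ne\emptyset$ or $G=\CC_k$. Then $\sv(HX_uG)$ is negligible, by (d) if $u\ne\emptyset$ and by Lemma~\ref{flip} otherwise. Apply (b) for the color $w_1$ to the thin frame $X_{w_2}X_{w_3}\cdots G$ and the frame $HX_uG$. Both are independent of $X_{w_1}$, so
\begin{equation}\label{disjoint}
G^\top X_u^\top HX_wG=\negl.
\end{equation}
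This proves (ii) for disjoint words. For $G=\CC_k$, transposition extends~(\ref{disjoint}) to all disjoint $u,w$ that are not both empty.

Now suppose that $u$ and $w$ share a letter. Let $k$ be the first letter of $u$ that occurs in $w$, and write $u=u'ku''$ and $w=w'kw''$. The words $u'$ and $w'$ are disjoint. They are not both empty, since $u_1\ne w_1$. With $A=X_{u'}^\top HX_{w'}$, the matrix in (ii) is
$$
(X_{u''}F)^\top X_kAX_k(X_{w''}F)=(X_{u''}F)^\top\eta_k(A)(X_{w''}F)+\negl.
$$
Here we used (f), which applies because none of $u',u'',w',w''$ contains $k$. Finally $\eta_k(A)$ is negligible by~(\ref{kraus}) and~(\ref{disjoint}).
\end{proof}

Let $\Delta^{(s)}$ be the average of $X_w$ over words of length $s$. This is the centered path matrix. Although each estimate so far loses powers of $L$, the resulting bound has the exact constant.

\begin{proposition}\label{pyth}
With high probability, for $F\in\{N,\CC\}$, all $s\le\ell$ and all moderate vectors $x$,
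\begin{equation}\label{single}
|\Delta^{(s)}Fx|^2\le2\kappa\vartheta^{2s}|Fx|^2+\negl.
\end{equation}
If $H=I$ and $\vartheta=1$, then for all moderate vectors $x_0,\ldots,x_\ell$ we also have
\begin{equation}\label{sum}
\Big|\sum_{s=0}^\ell\Delta^{(s)}Fx_s\Big|^2\le(1+o(1))\sum_{s=0}^\ell|Fx_s|^2+\negl.
\end{equation}
\end{proposition}
\begin{proof}
For a set $T$ of $t\le\ell$ of the $K$ colors, let $\Delta_T^{(j)}$ be the average of $X_w$ over words of length $j$ avoiding $T$. Put $y_T=\sum_{s=t}^\ell\Delta_T^{(s-t)}Fx_s$. Then $y_T=Fx_\ell$ if $t=\ell$. For $t<\ell$, separating the first letter gives
\begin{equation}\label{horner}
y_T=Fx_t+\frac1{K-t}\sum_{k\notin T}X_k\,y_{T\cup\{k\}}.
\end{equation}
Let $a_t=\max_{|T|=t}y_T^\top Hy_T$ and $g=(L+1)/(K-\ell)$. Note that $g^\ell\to1$.

Suppose that $H=I$ or $x_t=0$, and expand $y_T^\top Hy_T$ using~(\ref{horner}) and Proposition~\ref{orth}. The cross terms with $Fx_t$ vanish or are negligible by (i). The cross terms between two different colors are negligible by (ii). In the diagonal terms, (iii) allows us to replace $X_kHX_k$ by $\eta_k(H)$. With~(\ref{colors}) this yields
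$$
a_t\le|Fx_t|^2+g\vartheta^2a_{t+1}+\negl.
$$
For $H=I$ and $\vartheta=1$, iteration gives~(\ref{sum}). For~(\ref{single}), take $x_s=x$ and all other vectors zero. Then $a_s\le\kappa|Fx|^2$, and we iterate over $t<s$ and use $H\succeq I$.
\end{proof}

\subsection{Expansion of the path matrix}
We can now give the counterpart of the expansion in~\cite[Theorem 2.2]{M14}.

\begin{proposition}\label{expand}
With high probability,
$$
B^{(\ell)}N=\sum_{s=0}^\ell\Delta^{(s)}N^{\ell-s+1}+\negl\qquad\hbox{and}\qquad \sv(B^{(\ell)})\le2\sqrt\kappa\,\vartheta^\ell.
$$
\end{proposition}
\begin{proof}
We have $S_k-M_0=N+X_k+D_k$, and dropping the $D_k$ changes $B^{(\ell)}$ negligibly. Group the monomials according to their leftmost factor $N$:
\begin{equation}\label{telescope}
\prod_{j=1}^\ell(N+X_{w_j})=X_w+\sum_{s=0}^{\ell-1}X_{w_1}\cdots X_{w_s}\,N\prod_{j=s+2}^\ell(N+X_{w_j}).
\end{equation}
In $N\prod_{j=s+2}^\ell(N+X_{w_j})\,N$, every monomial other than $N^{\ell-s+1}$ contains a factor $NX_uN$ with $u\ne\emptyset$. It is therefore negligible by Proposition~\ref{orth}(i). Multiplying~(\ref{telescope}) by $N$ on the right and averaging over $w$ proves the first claim.

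Each term of the sum in~(\ref{telescope}) is a thin frame times a moderate matrix. Hence $\sv(B^{(\ell)})\le\sv(\Delta^{(\ell)})+\negl$. Since $\Delta^{(\ell)}$ is symmetric, $\sv(\Delta^{(\ell)})=\|\Delta^{(\ell)}\CC\|$. This is at most $\sqrt{2\kappa}\,\vartheta^\ell+\negl$ by~(\ref{single}). The second claim follows because $\vartheta^{-\ell}$ is moderate.
\end{proof}

\section{Subspace analysis: structure of the leading eigenspace}\label{sec:subspace}
\subsection{From the path matrix to the projection $Q$}
\begin{proof}[Proof of Theorem~\ref{subspace}]
By definition of $Q$, we have $Q=B^{(\ell)}R$ for a matrix $R$ of norm at most $L^{-J}\vartheta^{-\ell}$. So (i) follows from Proposition~\ref{expand}.

Let $\Pi$ be the projection on the span in (iii). Negative powers of $N$ are taken on its range. For a moderate vector $z$ in that range, put
$$
Uz=\sum_{s=0}^\ell\Delta^{(s)}N^{-s}z.
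$$
Proposition~\ref{expand}, applied to the vector $N^{-\ell-1}z$, gives $Uz=B^{(\ell)}N^{-\ell}z+\negl$. Hence
\begin{equation}\label{close}
|Q^\perp Uz|\le L^J\vartheta^\ell|N^{-\ell}z|+\negl.
\end{equation}

For (iii), let $|z|=1$. The right side of~(\ref{close}) is at most $L^J(1+\epsilon)^{-\ell}+\negl=o(1)$. Proposition~\ref{orth}(i) gives $z^\top Uz=1+o(1)$. By~(\ref{single}),
$$
|Uz|\le\sqrt{2\kappa}\sum_{s\ge0}(1+\epsilon)^{-s}+o(1)\le3\sqrt\kappa/\epsilon.
$$
Since $|Qz|\,|Uz|\ge z^\top QUz=1-o(1)$, claim (iii) follows.

For (ii), take any unit vector $x$ and put $z=(N-N^{-1})\Pi x$. Then $|N^{-\ell}z|\le(1+\epsilon)^{1-\ell}$, so $|Q^\perp Uz|=o(1)$ by~(\ref{close}). Thus $|Q^\perp Nx|\le|Nx-Uz|+o(1)$. By~(\ref{sum}) with $F=N$,
$$
|Nx-Uz|^2\le(1+o(1))\Big(|Nx-z|^2+\sum_{s\ge1}|N^{-s}z|^2\Big)+o(1).
$$
The expression in parentheses is a quadratic form in $x$, diagonal in an eigenbasis of $N$. At an eigenvalue $\mu$ with $|\mu|<1+\epsilon$ its coefficient is $\mu^2$. At any other eigenvalue its coefficient is
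$$
\frac1{\mu^2}+\frac{(\mu-1/\mu)^2}{\mu^2-1}=1.
$$
Therefore $|Q^\perp Nx|\le1+\epsilon+o(1)$, uniformly in $x$.
\end{proof}

\subsection{Estimation from the held-out colors}
\begin{proof}[Proof of Proposition~\ref{holdout}]
Let $k_1,\ldots,k_r$ be the held-out colors. Their summands are independent of $N$ and $Q$. Put $G_1=Q$ and $G_{j+1}=(S_{k_j}-M_0)G_j$ for $j<r$. Then $\|G_j\|\le L^{8j}$. Since $N$ is thin, Lemma~\ref{one}(c) and (b) give
$$
\sv(G_{j+1})\le L^6\sv(G_j)+\negl,\qquad \|NX_{k_j}G_j\|\le L^{13}\sv(G_j)+\negl.
$$
Moreover
$$
NG_{j+1}-N^{j+1}Q=N(NG_j-N^jQ)+NX_{k_j}G_j+\negl.
$$
Starting from Theorem~\ref{subspace}(i), induction on $j$ yields
\begin{equation}\label{krylov}
\sv(G_j)+\|NG_j-N^jQ\|\le L^{14j-J}.
\end{equation}

It remains to estimate $QNG_j$, using the last color. The range of $Q$ may contain localized vectors, so we truncate the summands, as Minsker~\cite{Min} does. Write $\mathrm{sym}(A)=(A+A^\top)/2$, and for $\chi(i)=k_r$ let $W_i=L\,\mathrm{sym}(QZ_iG_j)$. Take expectations over these summands only. Then
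$$
\sum_i\EE W_i=\mathrm{sym}(QMG_j)+\negl.
$$
Since $\mathrm{sym}(A)^2\preceq(AA^\top+A^\top A)/2$, condition (A4) and~(\ref{krylov}) give
$$
\Big\|\sum_i\EE W_i^2\Big\|\le L^2\big(\sv(G_j)^2+\|G_j\|^2\sv(Q)^2+\delta^2\|G_j\|^2\big)\le\zeta^2,\qquad \zeta:=L^{-J/2}.
$$
Apply the function $\psi(t)=t\II_{|t|\le\zeta}$ to the spectrum of each $W_i$. As $|t-\psi(t)|\le t^2/\zeta$, this changes $\sum_i\EE W_i$ by at most $\zeta$ in norm. By~(\ref{ros}), with high probability $\sum_i\psi(W_i)$ is within $O(L\zeta)$ of its mean. So
$$
T_j=\sum_{\chi(i)=k_r}\psi(W_i)-\mathrm{sym}(QM_0G_j)
$$
is within $O(L^{1-J/2})+L^{14r-J}\le L^{-J/3}$ of $QN^jQ$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Path expansion reaches the Kesten--Stigum threshold under (A1)--(A4) and~(\ref{weight}), conditions that involve neither a graph nor a limiting tree. Under (A1)--(A4) alone it gives the optimal constant for estimation in operator norm.

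Three points remain open. For graphs, there is a gap between our condition~(\ref{delta}) on the edge probabilities and the obstruction at $1/\log n$ in Proposition~\ref{lower}. Our lower bound in operator norm is sharp only as $\alpha$ grows, so at a small fixed degree a constant below $1$ may be possible. Finally, we do not know whether the error $(2+o(1))\sigma$ of Gaussian noise can be attained for sparse sums when the mean is not thin.

\appendix
\section{Proof of Lemma~\ref{one}}\label{app:one}
By conditioning we may take $F$, $G$ and $A$ deterministic. Write $[\xi]=(\EE\xi^L)^{1/L}$ for a non-negative random variable $\xi$. By Markov's inequality it suffices to bound $[\,\cdot\,]$ of each left side, with $O(L^5)$ in place of $L^6$. Sums over summands run over those of color $k$, and $C$ denotes absolute constants.

{\bf Claims (a) and (b).} Apply~(\ref{ros}) to $W_i=LF^\top Y_iG$. The two variance matrices are $F^\top\eta_k(GG^\top)F$ and $G^\top\eta_k(FF^\top)G$, and $\eta_k\preceq L^2\eta$ on positive semidefinite matrices. The last term in~(\ref{ros}) is at most $L\,\sr(F)\|G\|$. Hence
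\begin{equation}\label{mb}
[\,\|F^\top XG\|\,]\le CL^2(\st(F)\|G\|+\|F\|\sv(G)).
\end{equation}
Taking $F=G=I$ gives $[\,\|X\|\,]\le CL^3$.

{\bf Claims (c) and (d).} We have $\sv(AXF)=\|\sum_iW_i\|$ for $W_i=L(C_1AY_iF,\ldots,C_dAY_iF)$. The first variance matrix is $\eta(A\eta_k(FF^\top)A^\top)$, whose norm is at most $L^2\|A\|^2\sv(F)^2$. The quadratic form of the second, at a unit vector $(x_1,\ldots,x_d)$, is
$$
\EE\Big|\sum_jC_jAXFx_j\Big|^2\le L^2\sum_{j'}\Big|\sum_jC_jAC_{j'}Fx_j\Big|^2\le L^2\delta^4\|A\|^2\|F\|^2.
$$
The last step is Lemma~\ref{flip}, whose bound is unchanged by tensoring with an identity matrix. In general $\|W_i\|\le L\|A\|\,\|Y_iF\|$, so
\begin{equation}\label{md}
[\,\sv(AXF)\,]\le CL^2\|A\|\,\bt(F).
\end{equation}
For $A=I$ we may use instead $\|W_i\|\le L\|\eta(Y_i^2)\|^{1/2}\|F\|\le L\delta\|F\|$. This gives (c).

{\bf Claim (e).} Let $(Y_i')$ be an independent copy of $(Y_i)$. Almost surely $\|Y_i'\|\le L$ and $\sv(Y_i')\le\delta$. Apply~(\ref{mb}) with $G=Y_i'\otimes I$, conditionally on $Y_i'$:
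$$
[\,\sr(XF)\,]=\Big(\sum_{i=1}^m\EE\|Y_i'XF\|^L\Big)^{1/L}\le m^{1/L}CL^2(L\,\st(F)+\delta\|F\|).
$$
Adding~(\ref{md}) with $A=I$ proves (e).

{\bf Claim (f).} Put $R_i=F^\top Y_iAY_iG$. The matrix to be bounded is
\begin{equation}\label{split}
L^2\sum_i(R_i-\EE R_i)+L^2\sum_{i\ne j}F^\top Y_iAY_jG.
\end{equation}
For the first sum, $\|R_i\|\le L\|A\|\,\|F\|\,\|Y_iG\|$ and $R_iR_i^\top\preceq\|A\|^2\|Y_iG\|^2F^\top Y_i^2F$. The definition of $\sr$ gives $\sum_i\EE\big(\|Y_iG\|^2\II_{\|Y_iG\|>\sr(G)}\big)\le\sr(G)^2$. Splitting according to whether $\|Y_iG\|\le\sr(G)$, we obtain
$$
\Big\|\sum_i\EE R_iR_i^\top\Big\|\le(1+L^2)\|A\|^2\|F\|^2\sr(G)^2.
$$
The same holds for $R_i^\top R_i$ with $F$ and $G$ exchanged, and centering only decreases the variance matrices. By~(\ref{ros}), the first term of~(\ref{split}) contributes at most $CL^4\|A\|(\sr(F)\|G\|+\|F\|\sr(G))$.

For the second sum we use the usual decoupling argument. It equals $4$ times the average, over uniformly random sets $E$ of indices, of the sum restricted to $i\in E$ and $j\notin E$. In the restricted sum we may replace $Y_j$ by $Y_j'$ without changing the law. The result is a conditional expectation of $\sum_{i,j}F^\top Y_iAY_j'G$. By Jensen's inequality, the second term of~(\ref{split}) contributes at most $4[\,\|F^\top XAX'G\|\,]$, where $X'$ is an independent copy of $X$. Apply~(\ref{mb}) conditionally on $X'$, and then~(\ref{md}):
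\begin{align*}
[\,\|F^\top XAX'G\|\,]&\le CL^2\big(\st(F)\|A\|\,[\,\|X'\|\,]\,\|G\|+\|F\|\,[\,\sv(AX'G)\,]\big)\\
&\le CL^5\|A\|\big(\st(F)\|G\|+\|F\|\bt(G)\big).
\end{align*}
This completes the proof.\qed

\section{Proof of Lemma~\ref{center}}
We run a subspace iteration with fresh data at each step, in the spirit of~\cite{HP}. Put $\Lambda=L^6$, so that $\|S_k-M\|\le2\Lambda$ by Lemma~\ref{one}(a) and~(\ref{colors}). Let $Q_0=I$. For $1\le k\le h$, let $Q_k$ be the projection on the left singular vectors of $S_kQ_{k-1}$ with singular value above $2\Lambda$. Set $M_0=Q_hS_hQ_h$.

Since $\|Q_k^\perp S_kQ_{k-1}\|\le2\Lambda$ and $M$ is symmetric,
$$
\|Q_k^\perp M\|\le\|Q_k^\perp MQ_{k-1}\|+\|MQ_{k-1}^\perp\|\le4\Lambda+\|Q_{k-1}^\perp M\|.
$$
So $\|Q_k^\perp M\|\le4k\Lambda$, and $\|M-M_0\|\le(8h+2)\Lambda\le L^7$.

We turn to the thickness. The matrix $Q_{k-1}$ is independent of $X_k$, and $M$ and $D_k$ have negligible thickness. By Lemma~\ref{one}(e),
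$$
\st(S_kQ_{k-1})\le\Lambda\,\st(Q_{k-1})+\negl.
$$
Also $Q_k=S_kQ_{k-1}R$ for some $R$ with $\|R\|\le1/(2\Lambda)$. Hence $\st(Q_k)\le\st(Q_{k-1})/2+\negl$. As $\st(Q_0)\le3L$ and $2^{-h}$ is negligible, so are $\st(Q_h)$ and $\st(S_hQ_{h-1})$. Now write
$$
M_0=Q_hS_hQ_{h-1}+Q_h(S_hQ_h-S_hQ_{h-1}).
$$
The first term is $S_hQ_{h-1}$ multiplied on the right by the projection on the corresponding right singular vectors. In the second term, both $S_hQ_h$ and $S_hQ_{h-1}$ are within $(4h+2)\Lambda$ of $M$, so their difference is moderate. Both terms thus have negligible thickness, and so does $N=M-M_0$.\qed

\section{Proof of Corollary~\ref{entries} and of the example}\label{app:cor}
For (i), normalize $\sigma=1$ and put $t=\log n$. Replace by $0$ each entry of modulus above $t$, and let $M'$ be the new mean. Then $|M'_{ij}-\EE Z_{ij}|\le\EE Z_{ij}^2/t$. Hence $\|M'-\EE Z\|\le1/t$ by the row sum bound, and the rows of $M'$ have Euclidean norm at most $2\delta$.

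Take one summand $Z_e$ for each pair $e=\{i,j\}$ with $i\le j$, consisting of the truncated entries in positions $(i,j)$ and $(j,i)$. Let $V_{ij}\le\delta^2$ be their variance. If $A$ is diagonal, then $\eta(A)$ is diagonal with entries $\sum_jV_{ij}A_{jj}$. A positive semidefinite $2\times2$ matrix is dominated by twice its diagonal, so for every $A\succeq0$,
$$
\|\eta(A)\|\le2\max_i\sum_jV_{ij}A_{jj}.
$$
It follows that $\|\eta(I)\|\le1$, $\|\eta(M'^2)\|\le8\delta^2$ and $\|\eta(Y_e^2)\|\le16t^2\delta^2$. Directly from the definitions,
$$
\|Y_e\|\le2t,\qquad \|Y_eM'\|\le6t\delta,\qquad \|\EE Y_e^2\|\le\delta^2,\qquad \Big\|\sum_e(\EE Z_e)^2\Big\|\le4\delta^2,
$$
and $\EE(\mathrm{tr}\,AY)^2\le2\delta^2\|A\|_F^2$. So (A1)--(A4) hold with $q=2$ and with $6t\delta$ in place of $\delta$, which still satisfies~(\ref{delta}). Theorem~\ref{main} gives (i).

A graph as in (ii) satisfies the hypotheses of (i) with $\sigma=\sqrt\alpha$ and $\sqrt\delta$ in place of $\delta$, and the truncation has no effect. For (iii) we have $\|P\|\le\alpha$. Scale $x$ so that its smallest entry is $1$, and let $H=\mathrm{diag}(x)$. Then $\eta(H)\preceq\mathrm{diag}(Px)\preceq\rho H$, which is~(\ref{weight}). The all-ones vector gives $\rho=\alpha$.

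We turn to the example. For any symmetric $A$ and unit vector $y$, condition (A2) gives
\begin{equation}\label{frob}
y^\top\eta(A^2)y=\sum_j\EE(e_j^\top AYy)^2\le\delta^2\sigma^2\|A\|_F^2.
\end{equation}
Take $Z_i=(x_ix_i^\top-I)/m$ and $H=I+M$. Since $x_1^\top Hx_1\le(1+o(1))n$, for large $n$ we have
$$
\eta(I)\preceq\eta(H)\preceq\frac1m\EE\big[(x_1^\top Hx_1)x_1x_1^\top\big]\preceq\vartheta^2H.
$$
Also $\|Y_i\|_F=O(1)$. So (A1) and~(\ref{weight}) hold with constants $\sigma$ and $\kappa$. The variance hypothesis gives (A2) with $\delta$ a negative power of $n$. By~(\ref{frob}), $\eta(M^2)$ and $\eta(Y_i^2)$ are then polynomially small. Finally $\|Y_iM\|\le|x_i|\,|Mx_i|/m+O(1/m)$ is polynomially small, while $\EE Y_i^2=\eta(I)/m$ and $\sum_i(\EE Z_i)^2=M^2/m$. This verifies (A3) and (A4).\qed

\section{Proof of Proposition~\ref{lower}}
In both parts it suffices to prove the claim for a random $P$.

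(i) Let $n_0=\lfloor n/2\rfloor$. Draw $d_1,\ldots,d_{n_0}$ independently from the $\cos^2$ density on $[(1-\epsilon)\alpha,\alpha]$, whose Fisher information is $4\pi^2/(\epsilon\alpha)^2$. For $i,j\le n_0$, join nodes $i$ and $n_0+j$ with probability $d_j/n_0$, and put no other edges. All row sums are at most $\alpha$.

Given the graph, the $d_j$ are independent, and the law of $d_j$ depends only on the degree of node $n_0+j$. This degree is binomial, with Fisher information $1/(d_j(1-d_j/n_0))$. The van Trees inequality~\cite{GL} bounds the expected posterior variance from below by the reciprocal of the sum of the prior information and the mean information of the observation. That bound is at least
$$
\Big(\frac{1+o(1)}{(1-\epsilon)\alpha}+\frac{4\pi^2}{\epsilon^2\alpha^2}\Big)^{-1},
$$
whose limit exceeds $(1-\epsilon)^2\alpha$ when $\alpha$ is large.

Let $x$ be the normalized indicator of the first $n_0$ nodes, so that $(Px)_{n_0+j}=d_j/\sqrt{n_0}$. Let $\hat d_j$ be $\sqrt{n_0}(\hat Px)_{n_0+j}$, clipped to $[0,\alpha]$. Then
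$$
\|\hat P-P\|^2\ge\frac1{n_0}\sum_j(\hat d_j-d_j)^2.
$$
Given the graph and the estimate, the terms are independent and bounded, and their means are at least the posterior variances. These variances are themselves i.i.d.\ and bounded. Two applications of Chebyshev's inequality prove (i).

(ii) Form $\lfloor n/s\rfloor$ disjoint blocks of size $s=\lfloor(\log n)/\alpha\rfloor$. Make each block active independently with probability $1/2$. Two nodes of an active block are joined with probability $\alpha/(s-1)$, and there are no other edges. An active block has no edge with probability $n^{-1/2+o(1)}$.

With high probability there are at least $n/(3s)$ blocks without edges. Given the graph their states are independent, and each of the two states has probability at least $n^{-1/2+o(1)}$. For the normalized indicator $x$ of a block, $x^\top Px$ is $\alpha$ or $0$ according to its state. One of these values is at distance at least $\alpha/2$ from $x^\top\hat Px$. With high probability that value is the true one for at least one block.\qed

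\end{document}
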